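# The Cost of Identifying a Probabilistic Boolean Threshold Network With General Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the time needed to identify a probabilistic Boolean threshold network from uniformly random samples. Each of the $n$ nodes selects among at most $L$ threshold functions, where $L$ is fixed. Each function has at most $K$ inputs, has arbitrary coefficients and signs, and is selected with probability at least $c$. It is shown that $2^{O(K)}c^{-2}\log n$ samples and $2^{O(K)}c^{-2}n^{\tilde O(K^{L/(L+1)})}$ time suffice, with high probability, to recover exactly the possible outputs of every node in every state. These outputs determine the node within any identifiable class. The exponent of $n$ is thus sublinear in $K$, and for pairs of functions it is an absolute constant. It is also shown that, with four functions per node, every statistical query algorithm has complexity $n^{\tilde\Omega(\sqrt K)}$ for large $K$ and $n\ge 4K^2$, even on an identifiable class. Both bounds follow from structural results. Every nonzero real function of $L$ threshold functions on $k$ variables has a nonzero Fourier coefficient of order $O((k\log k)^{L/(L+1)})$, whereas a nonzero signed sum of four threshold functions may have none of order below $\tilde\Omega(\sqrt k)$.**

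***Index Terms*— Chow parameters, network inference, probabilistic Boolean networks (PBNs), statistical queries, threshold functions.**

## I. INTRODUCTION

A gene or a neuron is usually controlled by a small part of the network that contains it. Finding that part from observed state transitions is a basic problem of network inference. In a *Boolean network* [1], each node is updated by one Boolean function. In a *probabilistic Boolean network* (PBN) [2], the function is drawn at each step from a short list. When all the functions are threshold functions, the network is a *probabilistic Boolean threshold network* (PBTN).

Few samples are needed when the indegree is bounded. Akutsu *et al.* [3] proved that $O(\log n)$ random transitions determine a Boolean network with $n$ nodes, and Cheng *et al.* [4] obtained such a bound for certain PBNs. Melkman *et al.* [5] described wide identifiable classes of PBTNs, mainly with unit coefficients. Akutsu and Melkman [6] obtained further classes, and an algorithm for threshold functions, in a model that also uses frequencies of outcomes.

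Two directions were left open in [5]: treating general coefficients, and replacing exhaustive enumeration by efficient algorithms. Enumerating the possible inputs of functions with $K$ inputs takes $n^{\Omega(K)}$ time. General methods for learning functions of few variables [7], [8] improve the constant in this exponent but leave it linear in $K$. A sublinear exponent is known for some special classes, such as symmetric functions [9].

A single threshold function is easy to identify, because it is determined by its mean and its correlations with single variables [10]. When several functions are mixed, these correlations can cancel. If the coefficients are small integers, the cancellation is limited, since any Boolean combination of a few such functions is the sign of a low-degree polynomial [11]–[13]. This argument is unavailable for general coefficients: Sherstov [14] showed that the AND of two threshold functions can require linear degree. Alman *et al.* [15] recently avoided this barrier in distribution-free learning, with running time $2^{\sqrt n(\log n)^{O(L)}}$ for noiseless functions of $L$ halfspaces, but that result does not concern bounded indegree or random selection. For Gaussian inputs, a mixture of a fixed number of separated linear classifiers can be learned in polynomial time [16], and the lower bounds of [17] are superpolynomial only for a growing number of classifiers.

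In this paper, we address both directions for uniformly random samples and any fixed number $L$ of functions per node. We show the following.

1) For pairs, the possible outputs of all nodes can be recovered in time proportional to $n^4\log n$, times a factor that depends only on $K$ and the least selection probability.
2) For every fixed $L$, the same holds with exponent $O((K\log K)^{L/(L+1)})$ in place of 4. To our knowledge, this is the first sublinear exponent for arbitrary coefficients and signs.
3) For four functions, every statistical query algorithm, including ours, needs exponent $\tilde\Omega(\sqrt K)$ when $n\ge4K^2$.
4) Two different pairs can have identical statistics on every set of $\tilde\Omega(\sqrt K)$ inputs, even under the sign restriction of [5]. Thus, no bounded order gives an analog of Chow's theorem [10] for pairs.

For each fixed $L\ge4$, the optimal statistical query exponent therefore grows polynomially but sublinearly in $K$. Our bounds on its growth rate do not match, and we do not decide whether triplets admit a constant exponent.

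## II. BOOLEAN THRESHOLD FUNCTIONS

Logarithms are to base 2. Hidden constants may depend on $L$, and $\tilde O$ and $\tilde\Omega$ also hide fixed powers of the logarithm of their argument. We write $[A]$ for the indicator of a statement $A$. Expectations over $\{0,1\}^k$ are uniform.

*Definition 1:* A *threshold function* on $\{0,1\}^k$ is a function $f(x)=[\ell(x)>0]$, where $\ell$ is a real affine function. An *$L$-composite* is a function $\phi(f_1,\dots,f_L)$, where the $f_j$ are threshold functions and $\phi:\{0,1\}^L\to\mathbb R$ is arbitrary.

For $k\ge2$, every threshold function has a representation with integer coefficients of magnitude $2^{O(k\log k)}$ [18]. Replacing $\ell$ by $2\ell-1$, we may assume that

$$1\le|\ell(x)|\le2^{O(k\log k)}\quad\text{for all }x\in\{0,1\}^k.\tag{1}$$

For a set $S$ of variables, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The number $\hat h(S)=\mathbb E[h\chi_S]$ is a Fourier coefficient of $h$ of *order* $|S|$.

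*Definition 2:* A real function $h$ is *$d$-resilient* if $\hat h(S)=0$ whenever $0\le|S|\le d$.

Equivalently, $\sum_xh(x)P(x)=0$ for every real polynomial $P$ of degree at most $d$. Equivalently again, $h$ has mean zero after any $d$ or fewer variables are fixed.

## III. NETWORKS AND SAMPLES

*Definition 3:* An *$(L,K)$-node* is a set $F$ of at most $L$ threshold functions $f_j$ on $\{0,1\}^n$, each depending on at most $K$ variables, together with positive selection probabilities $c_j$ that sum to 1. Its *response function* and its *outcome map* are, respectively,

$$p(\mathbf a)=\sum_jc_jf_j(\mathbf a),\qquad F(\mathbf a)=\{f(\mathbf a):f\in F\}.$$

A *sample* consists of a uniformly random state $\mathbf a$ and, for each node, an output $v$ that equals 1 with probability $p(\mathbf a)$. Samples are independent.

Identifiability is defined in [4] and [5] under a *partial information model* (PIM) and a *full information model* (FIM). We need only the following characterization.

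*Theorem 4 ([5, Th. 9]):* A class $\mathcal C$ is PIM-identifiable exactly when, for all distinct $F,G\in\mathcal C$, some $\mathbf a$ satisfies $F(\mathbf a)\not\subseteq G(\mathbf a)$. It is FIM-identifiable exactly when distinct members have distinct outcome maps.

In either model, the outcome map therefore determines $F$ within an identifiable class. Our computational task is to find this map.

A node is *admissible* [5] if no variable occurs positively in one of its functions and negatively in another. If a node is admissible and all $c_j\ge c$, then every input $x_i$ satisfies $|\hat p(\{i\})|\ge c2^{-K}$, because the contributions of the functions have the same sign. The inputs can then be found one at a time, as for unate functions [7]. In general this fails.

*Example 5:* Let $F=\{x_1+x_2\ge2,\ \overline{x_1}+\overline{x_2}\ge2\}$, with equal probabilities. Then $p=(1+\chi_{\{1,2\}})/4$, so the output is independent of each single variable.

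The question is how many orders can vanish in this way.

## IV. PAIRS OF THRESHOLD FUNCTIONS

*Theorem 6:* Let $h=a_0+a_1f_1+a_2f_2$, where $f_1,f_2$ are threshold functions and the $a_j$ are real. If $h$ depends on $x_i$, then $\hat h(S)\ne0$ for some $S$ with $i\in S$ and $|S|\le3$.

*Proof:* Assume $|a_1|\ge|a_2|$, and let $\ell_j$ represent $f_j$ as in (1). Write $x=(x_i,y)$ and $\partial h(y)=h(1,y)-h(0,y)$. The quadratic polynomial $q_j(y)=-\ell_j(0,y)\ell_j(1,y)$ is nonzero on the cube, and it is positive exactly when flipping $x_i$ changes $f_j$. The direction of this change does not depend on $y$. Hence

$$\partial h=a_1'[q_1>0]+a_2'[q_2>0],\qquad a_j'=\pm a_j.$$

If $a_1'a_2'\ge0$, then $\partial h$ does not change sign, so $\mathbb E[\partial h]\ne0$. Otherwise $a_1'q_1\,\partial h\ge0$ everywhere, with strict inequality wherever $\partial h\ne0$, so $\mathbb E[q_1\,\partial h]\ne0$. In both cases $\widehat{\partial h}(S')\ne0$ for some $|S'|\le2$. Finally, $\widehat{\partial h}(S')=-2\hat h(S'\cup\{i\})$. ■

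## V. ANY FIXED NUMBER OF THRESHOLD FUNCTIONS

The following is our main structural result.

*Theorem 7:* For every $L\ge2$ there is a constant $C_L$ such that, for all $k\ge2$, no nonzero $L$-composite on $k$ variables is $D_L(k)$-resilient, where

$$D_L(k)=\left\lceil C_L(k\log k)^{L/(L+1)}\right\rceil.$$

Applying the theorem to $h-\mathbb Eh$ shows that every nonconstant $L$-composite $h$ has a nonzero coefficient of order between 1 and $D_L(k)$.

The proof is given in the Appendix. By [14], a polynomial of this degree cannot in general have the sign of $h$ everywhere. We construct one that has the sign of $h$ on a small part of its support and is negligible on the rest. The main step finds monomials in $\ell_1,\dots,\ell_L$, one for each parity pattern of the exponents, that are all large on the same part.

## VI. IDENTIFICATION ALGORITHM

Fix $L\ge2$ and put $k=LK$. Let $D=3$ if $L=2$, and let $D=D_L(k)$ otherwise. Since the selection probabilities are arbitrary real numbers, we need a quantitative form of Theorems 6 and 7.

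*Lemma 8:* Let $\lambda=2^{-kL}/(L+1)!$. The response function $g$ of any $(L,K)$-node satisfies

$$\max_{1\le|S|\le D}|\hat g(S)|\ge\lambda\max_x|g(x)-\mathbb Eg|.$$

*Proof:* Choose a maximal subfamily $f_1,\dots,f_r$ such that $1,f_1,\dots,f_r$ are linearly independent, and write $g-\mathbb Eg=\sum_{j\le r}a_j(f_j-\mathbb Ef_j)$. The case $r=0$ is trivial.

The matrix $(2^k\hat f_j(S))$, with rows indexed by $1\le|S|\le D$, has integer entries of magnitude at most $2^k$. Its columns are independent by Theorem 6 or 7. Cramer's rule, applied to a nonsingular $r\times r$ submatrix, gives $|a_j|\le r!\,2^{kr}\max_{1\le|S|\le D}|\hat g(S)|$. The claim follows from $|g-\mathbb Eg|\le\sum_j|a_j|$. ■

*Theorem 9:* Fix $L\ge2$ and $\alpha>0$, and let $0<\varepsilon<1$. Consider a PBTN consisting of $n$ $(L,K)$-nodes. There is an algorithm that uses $2^{O(K)}\varepsilon^{-2}\log n$ samples and $2^{O(K)}\varepsilon^{-2}n^{D+1}\log n$ arithmetic operations and that, with probability at least $1-n^{-\alpha}$, returns for every node a set $J$ of its inputs and a function $\tilde p$ of these inputs such that

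$$|\tilde p(\mathbf a)-p(\mathbf a)|<\varepsilon\quad\text{for all }\mathbf a.$$

If all selection probabilities are at least $c$, then taking $\varepsilon=c/2$ gives every outcome map exactly.

*Proof:* We use the standard procedure of finding some inputs and restricting them [7]. Put $\rho=\lambda\varepsilon2^{-k-2}$. The empirical mean of $v\chi_S(\mathbf a)$ estimates $\hat p(S)$. By Hoeffding's inequality and a union bound, $O(\rho^{-2}(k+D+\alpha)\log n)$ samples make all estimates with $|S|\le k+D$ accurate to within $\rho$, at all nodes, with the required probability. Assume that this holds. The estimates are computed only when needed.

For each node, start with $J=\emptyset$ and proceed as follows.

1) Estimate $\hat p(S\cup S')$ for all $S'\subseteq J$ and all $S$ disjoint from $J$ with $1\le|S|\le D$.
2) If some estimate has magnitude greater than $\rho$, add its set $S$ to $J$ and return to 1). Abort if $|J|>k$.
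3) Otherwise, return $\sum_{S'\subseteq J}\hat p(S')\chi_{S'}$, with the coefficients replaced by their estimates.

A coefficient selected in 2) is nonzero, so all its variables are inputs. Thus $|J|\le k$ and there are at most $k+1$ rounds, which gives the time bound.

At termination, all coefficients in 1) have magnitude at most $2\rho$. Fix the variables in $J$ arbitrarily, and let $g$ be the resulting restriction of $p$. It is again the response function of an $(L,K)$-node, and $|\hat g(S)|\le2^{k+1}\rho=\lambda\varepsilon/2$ for $1\le|S|\le D$. By Lemma 8, $|g-\mathbb Eg|\le\varepsilon/2$ everywhere. The returned value differs from $\mathbb Eg$ by at most $2^k\rho\le\varepsilon/4$. This proves the first claim.

If all $c_j\ge c$, the outcomes $\{0\}$, $\{1\}$, and $\{0,1\}$ correspond to $p=0$, $p=1$, and $c\le p\le1-c$, respectively. An error below $c/2$ separates these cases. ■

*Remark 10:* Suppose that $F$ belongs to an identifiable class $\mathcal C$ that is closed under renaming variables. Then the functions themselves can be found without a search over all $n$ variables. Add any $k$ further variables to $J$, or all of them if fewer remain. The inputs of $F$ outside $J$ can be renamed into these variables without changing the outcome map, so the renamed member equals $F$. It remains to test a number of candidates that depends only on $K$ and $L$.

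## VII. LOWER BOUNDS

### A. Resilient Sums of Four Threshold Functions

Theorem 6 has no analog for four functions.

*Theorem 11:* For every $d\ge2$ there are threshold functions $g_1,\dots,g_4$ on $k=\tilde O(d^2)$ variables such that

$$h=g_1+g_2+g_3+g_4-2$$

is $d$-resilient and takes the value 2 at some point. Moreover, $\{g_1,g_2\}$ and $\{g_3,g_4\}$ are each admissible.

The proof is given in the Appendix. It uses coefficients of magnitude $2^{O(k)}$.

### B. Statistical Queries

A *statistical query* of tolerance $\tau$ specifies a function $\varphi(\mathbf a,v)\in[-1,1]$ and receives its expectation with an arbitrary error of at most $\tau$ [19]. We measure an algorithm that makes $Q$ such queries by $Q/\tau^2$. The algorithm of Theorem 9 is of this kind, with $\tau=2^{-O(K)}\varepsilon$.

*Theorem 12:* For all sufficiently large $K$ and all $n\ge4K^2$, there is a PIM-identifiable class of $(4,K)$-nodes, with all selection probabilities equal to $1/4$, that has the following property. Any algorithm that finds the outcome map of every member with probability at least $2/3$, using $Q$ statistical queries of tolerance $\tau$, satisfies $Q/\tau^2\ge n^{\tilde\Omega(\sqrt K)}$.

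*Proof:* Take $d=\tilde\Omega(\sqrt K)$ such that Theorem 11 uses $k\le K$ variables. Choose a prime $q$ with $n/(2K)<q\le n/K$. Then $q>\sqrt n>k$. Label $kq$ of the $n$ variables by $\{1,\dots,k\}\times\mathbb F_q$. For each polynomial $U$ over $\mathbb F_q$ of degree at most $d$, let $F_U$ consist of $g_1,\dots,g_4$ applied to the variables $(i,U(i))$, and define $h_U$ accordingly. The response function of $F_U$ is $1/2+h_U/4$.

If $U\ne U'$, the two nodes share at most $d$ variables. Hence $h_U$ has mean zero under every assignment to the variables of $F_{U'}$. In particular, $\mathbb E[h_Uh_{U'}]=0$. Furthermore, an assignment with $h_{U'}=2$ extends to a state $\mathbf a$ with $h_U(\mathbf a)\le0$. For this state, $0\in F_U(\mathbf a)$ and $F_{U'}(\mathbf a)=\{1\}$. By Theorem 4, the class is PIM-identifiable.

We finish with the orthogonality argument of [20]. Compare the expectation of a query $\varphi$ under $F_U$ with its expectation when $v$ is an independent fair bit. The difference is

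$$\mathbb E\left[\frac{h_U(\mathbf a)}2\cdot\frac{\varphi(\mathbf a,1)-\varphi(\mathbf a,0)}2\right].$$

Both factors are bounded by 1. By Bessel's inequality, the difference exceeds $\tau$ in magnitude for at most $\tau^{-2}$ choices of $U$.

Let the oracle give the fair-bit answer whenever that answer is permitted. For fixed random choices of the algorithm, all but $Q/\tau^2$ members then lead to the same output, which is correct for at most one of them. Averaging over $U$ gives $Q/\tau^2+1\ge\frac23q^{d+1}\ge\frac23n^{(d+1)/2}$. ■

In particular, no statistical query algorithm for four functions has complexity $\psi(K)n^{O(1)}$, whatever the function $\psi$.

### C. Partially Observed States

Suppose that each experiment reveals the output and only $d$ coordinates of the state, chosen in advance. The available information is then the family of distributions of $(\mathbf a_S,v)$ with $|S|\le d$, which we call the *$d$-local statistics*. The next result does not depend on any model of computation.

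*Corollary 13:* For fixed $L\ge2$, two $(L,K)$-nodes with the same $D_{2L}(2LK)$-local statistics have the same response function. For all sufficiently large $K$, there are two admissible $(2,K)$-nodes with different outcome maps and the same $d$-local statistics, where $d=\tilde\Omega(\sqrt K)$.

*Proof:* Nodes with response functions $p$ and $p'$ have the same $d$-local statistics exactly when $p-p'$ is $d$-resilient. This difference is a $2L$-composite on at most $2LK$ variables, so Theorem 7 gives the first claim. For the second, take $\{g_1,g_2\}$ and $\{1-g_3,1-g_4\}$ from Theorem 11, with equal probabilities. Then $p-p'=h/2$, and at a point with $h=2$ the outcomes are $\{1\}$ and $\{0\}$. ■

## VIII. CONCLUSION

For uniformly random samples and a fixed number of functions per node, the outcome maps of a PBTN with general coefficients can be found with an exponent of $n$ that is sublinear in the indegree. The exponent is constant for pairs. For four or more functions, statistical query algorithms need an exponent of at least $\tilde\Omega(\sqrt K)$.

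Three questions remain open. The first is to close the gap between the powers $1/2$ and $L/(L+1)$ of $K$. The second is whether triplets admit a constant exponent, since our bound for them is $\tilde O(K^{3/4})$. The third is whether the lower bound extends to all algorithms under a standard hardness assumption.

## APPENDIX

### Proof of Theorem 7

For $t\in\mathbb R^L$ and a nonnegative integer vector $b$, write $t^b=\prod_jt_j^{b_j}$. The *width* of a convex body $\mathcal B$ in direction $\tau$ is $\max_{\mathcal B}\tau\cdot b-\min_{\mathcal B}\tau\cdot b$. We use Khinchine's flatness theorem (see [21]): there is $\omega=\omega(L)$ such that a convex body in $\mathbb R^L$ contains an integer point whenever its width in every nonzero integer direction exceeds $\omega$.

*Lemma 14:* Let $L\ge2$ and $R\ge1$, and let $H$ exceed a suitable constant depending on $L$. Let $W\subset\mathbb R^L$ be finite and nonempty, with $1\le|t_j|\le2^R$ for all $t\in W$ and all $j$. Then there are a point $t^*\in W$, a function $G:W\to[0,\infty)$ with $G(t^*)=0$, and a positive number $\Delta=O(RH^{-(L+1)/(L-1)})$ with the following property. Every residue class of $\mathbb Z^L$ modulo 2 contains a vector $b\in[0,5H]^L$ such that

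$$2^{-3G(t)-\Delta}\le\frac{|t^b|}{|(t^*)^b|}\le2^{-G(t)/2+\Delta}\quad\text{for all }t\in W.\tag{2}$$

*Proof:* Put $u(t)=(\log|t_1|,\dots,\log|t_L|)\in[0,R]^L$. For $z\in\mathbb R^{L-1}$, define the convex function

$$\Phi(z)=\max_{t\in W}\,(z,1)\cdot u(t).$$

For a large constant $C$, let

$$\delta=CH^{-1/(L-1)},\qquad\eta=2L\delta/H,\qquad\gamma=4LR\eta^2.$$

We may assume $H>2\omega$ and $H\ge\delta$. Choose $z$ uniformly from $[1,2]^{L-1}$. We show that each of two properties fails with probability at most $1/4$.

1) *For all $j<L$, the second difference $\Gamma_j=\Phi(z+\eta e_j)+\Phi(z-\eta e_j)-2\Phi(z)$ is at most $\gamma$.*

Convexity gives $\Gamma_j\ge0$. Fix the coordinates other than $z_j$ and put $\theta(z_j)=\Phi(z+\eta e_j)-\Phi(z)\in[0,R\eta]$. Then

$$\int_1^2\Gamma_j\,dz_j=\int_{2-\eta}^2\theta-\int_{1-\eta}^1\theta\le R\eta^2.$$

Markov's inequality and a union bound give the claimed probability.

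2) *The following parallelepiped meets every residue class of $\mathbb Z^L$ modulo 2:*

$$\mathcal B=\{b\in\mathbb R^L:H\le b_L\le2H,\ |b_j-z_jb_L|\le\delta\text{ for }j<L\}.$$

Apply the flatness theorem to $(\mathcal B-\pi)/2$ for each $\pi\in\{0,1\}^L$. It suffices that the width of $\mathcal B$ in every nonzero integer direction $\tau=(\tau',\tau_L)$ exceeds $2\omega$. This width equals

$$H|\tau_L+\tau'\cdot z|+2\delta\|\tau'\|_1.$$

If it is at most $2\omega$, then $\tau'\ne0$, $\|\tau'\|_\infty\le\omega/\delta$, and $\tau'\cdot z$ is within $2\omega/H$ of an integer. There are at most $(3\omega/\delta)^{L-1}$ such vectors $\tau'$. For each of them, $\tau'\cdot z$ is uniform modulo 1. The failure probability is therefore at most $4\omega(3\omega/C)^{L-1}$, which is at most $1/4$ for large $C$.

Fix $z$ with both properties, and let $t^*$ attain $\Phi(z)$. For $t\in W$, put $v=u(t^*)-u(t)$ and $g=(z,1)\cdot v\ge0$. Bound one of $\Phi(z\pm\eta e_j)$ from below using $t$, and the other using $t^*$. This gives $\Gamma_j\ge-g+\eta|v_j|$, so $|v_j|\le(g+\gamma)/\eta$ for $j<L$. Hence every $b\in\mathcal B$ satisfies

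$$|b\cdot v-b_Lg|=\Big|\sum_{j<L}(b_j-z_jb_L)v_j\Big|\le\frac{H(g+\gamma)}2.$$

Set $G(t)=Hg$ and $\Delta=H\gamma/2=8L^3C^2RH^{-(L+1)/(L-1)}$. Then

$$G(t)/2-\Delta\le b\cdot v\le3G(t)+\Delta.$$

The ratio in (2) equals $2^{-b\cdot v}$, and $\mathcal B\subseteq[0,5H]^L$. ■

*Proof of Theorem 7:* Suppose that a nonzero $h=\phi(f_1,\dots,f_L)$ is $D$-resilient. We show that $D=O((k\log k)^{L/(L+1)})$.

Call a nonempty level set of $(f_1,\dots,f_L)$ a *cell*. Resilience is a homogeneous linear system in the values of $h$ on the at most $2^L$ cells. Its coefficients are sums of $\chi_S$ over cells, so they are integers of magnitude at most $2^k$. By Cramer's rule, the system has a nonzero integer solution of magnitude $2^{O(k)}$. Replace $h$ by this solution.

Let $\ell_j$ represent $f_j$ as in (1). For some $R=O(k\log k)$, which we may take to exceed any fixed constant,

$$\sum_x|h(x)|\le2^R,\qquad1\le|\ell_j(x)|\le2^R.$$

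Put $t(x)=(\ell_1(x),\dots,\ell_L(x))$. Apply Lemma 14 to $W=\{t(x):h(x)\ne0\}$ with $H=R^{(L-1)/(2L+2)}$, so that $\Delta=O(\sqrt R)$. Take vectors $b^{(0)}\equiv0$ and $b^{(j)}\equiv e_j\pmod2$, $1\le j\le L$, from the lemma, and define

$$m_j(x)=t(x)^{b^{(j)}}\big/\big|(t^*)^{b^{(j)}}\big|,\qquad0\le j\le L.$$

These polynomials have degree $O(H)$. On the cube, $m_0>0$, and $m_j$ has the sign of $\ell_j$ for $j\ge1$.

Let $T=\lceil4\Delta+\sqrt R\rceil$. Following [11] and [12], define

$$\mathcal N(y)=\prod_{i=-4T}^{4T}(y+2^i)^{2L}.$$

If $2^{-4T}\le y\le2^{4T}$, then $|2^i-y|/(2^i+y)$ is at most $1/3$ for some $i$ in the product, and at most 1 for all $i$. Thus

$$0\le\mathcal N(-y)\le9^{-L}\mathcal N(y).\tag{3}$$

For $\sigma\in\{\pm1\}^L$, let $\epsilon_\sigma\in\{0,\pm1\}$ be the sign of $h$ on the cell where the $\ell_j$ have signs $\sigma_j$, with $\epsilon_\sigma=0$ if there is no such cell. Put

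$$Q=\sum_\sigma\epsilon_\sigma\prod_{j=1}^L\mathcal N(\sigma_jm_j),\qquad P=m_0^{\,r}Q,\qquad r=\left\lceil\frac{4(R+L+2)}T\right\rceil.$$

Consider a point $x$ with $h(x)\ne0$.

1) $G(t(x))\le T$. By (2), all $|m_j(x)|$ lie in $[2^{-4T},2^{4T}]$. By (3), each term of $Q(x)$ belonging to another cell has magnitude at most $9^{-L}$ times that of the term belonging to the cell of $x$. Since $|h(x)|\ge1$,
$$h(x)Q(x)\ge\tfrac12\prod_{j=1}^L\mathcal N(|m_j(x)|)>0.$$
In particular, a point with $t(x)=t^*$ has $h(x)P(x)\ge\frac12\mathcal N(1)^L$.

2) $G(t(x))>T$. By (2), all $|m_j(x)|\le2^{-T/4}\le1$. Hence
$$|P(x)|\le2^{L-rT/4}\mathcal N(1)^L\le2^{-R-2}\mathcal N(1)^L.$$

Summing over $x$ gives $\sum_xh(x)P(x)\ge\frac14\mathcal N(1)^L>0$. Therefore

$$D<\deg P=O(H(r+T))=O(H\sqrt R)=O(R^{L/(L+1)}).\qquad■$$

### Proof of Theorem 11

The proof has three steps. We first construct integer weights on a planar grid that have the sign pattern of an AND and annihilate low-degree polynomials. We then split each coordinate into shares. Finally, we realize the weights as numbers of Boolean points on a hyperplane, while preventing a few coordinates from revealing more than a few shares.

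Real weights of this kind correspond, by duality, to sign-representation lower bounds such as that of [14], which also encodes integers by modular sums. Their connection with secret sharing is developed in [22]. Here we additionally need exact cancellation under the uniform distribution. The last step adapts ideas from private circuits [23] and from algebraic proof systems with zero knowledge [24], [25].

We use the standard facts that integer multiplication and division, and polynomial evaluation and interpolation over finite fields, have circuits of nearly linear size [26].

*Lemma 15:* Let $N\ge2$ be even, $r=33$, $q=r^2$, and $\mathcal T=\{\pm q^i:0\le i\le N\}$. There is a function $\Psi:\mathcal T^2\to4\mathbb Z$ with the following properties.

1) $\Psi(a,b)>0$ if $a,b>0$, and $\Psi(a,b)\le0$ otherwise.
2) $\sum_{a,b}\Psi(a,b)P(a,b)=0$ for every polynomial $P$ of degree at most $N$ in each variable.
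3) $\Psi(a,b)$ has $O(N^2)$ bits, and a circuit of size $\tilde O(N^2)$ computes it from the signs and exponents of $a$ and $b$.

*Proof:* All indices range over $0,\dots,N$. Let $f(z)=\prod_i(z-q^i)$ and

$$\mu(q^i)=\frac{r^{-i}}{|f'(q^i)|},\qquad\mu(-q^i)=\frac{2r^i}{|f(-q^i)|},\qquad\kappa_{ij}=\frac{2r^{i+j}}{q^i+q^j}.$$

As $N$ is even, $f(-q^j)<0$ and $f'(q^i)$ has sign $(-1)^i$. For a univariate $P$ of degree at most $N$, Lagrange interpolation therefore gives

$$\mu(-q^j)P(-q^j)=\sum_i(-1)^i\kappa_{ij}\,\mu(q^i)P(q^i).\tag{4}$$

Here $\kappa_{ii}=1$ and $\sum_{j\ne i}\kappa_{ij}<4/(r-1)=1/8$. Put

$$\alpha_i=(-1)^i\sum_{j\text{ even}}\kappa_{ij},\qquad\beta_i=(-1)^i\sum_{j\text{ odd}}\kappa_{ij}.$$

For even $i$, we have $\alpha_i\ge1$ and $|\beta_i|<1/8$. For odd $i$, we have $|\alpha_i|<1/8$ and $-9/8<\beta_i\le-1$. Define

$$\begin{aligned}\psi(q^i,q^j)&=\alpha_i+\alpha_j+\beta_i\beta_j,\\ \psi(-q^i,q^j)=\psi(q^j,-q^i)&=-[i\text{ is even}],\\ \psi(-q^i,-q^j)&=-[i\text{ and }j\text{ are odd}].\end{aligned}$$

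The first value is at least $1-1/8-9/64$ if one of the indices is even, and at least $3/4$ otherwise. Thus $\mu(a)\mu(b)\psi(a,b)$ satisfies 1).

For 2), it suffices to consider $P=P_1(a)P_2(b)$. By (4), the sums over the quadrants $(-,+)$, $(+,-)$, and $(-,-)$ cancel the contributions of $\alpha_i$, $\alpha_j$, and $\beta_i\beta_j$, respectively.

Factoring powers of $q$ out of the numbers $q^i\pm q^j$ shows that

$$Z_0=2q^{(N+1)^2}\prod_{i=1}^N(q^{2i}-1)^2$$

is a common denominator of all values of $\mu$ and $\kappa$. Set $\Psi(a,b)=4Z_0^4\mu(a)\mu(b)\psi(a,b)$, which has $O(N^2)$ bits.

A table of size $O(N^2)$ supplies $r^i$ and $q^i$ from $i$. Each of $\mu(\pm q^i)$, $\alpha_i$, and $\beta_i$ is then a product or sum of $O(N)$ fractions, each having $O(N)$ bits and computable with $\tilde O(N)$ gates. Combining them along balanced binary trees, and performing one final exact division, takes $\tilde O(N^2)$ gates. ■

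Take $N=4d$. For $(a,b)\in\mathcal T^2$, define four odd integers

$$t_1=a,\qquad t_2=b,\qquad t_3=ab,\qquad t_4=1-2(a-1)^2-2(b-1)^2.$$

The sum $\sigma(a,b)=\sum_j\operatorname{sgn}t_j$ equals 4 at $(1,1)$, equals 2 on the rest of the positive quadrant, and equals $-2$ elsewhere. Hence $w=\Psi/\sigma$ takes nonnegative integer values, and $w(1,1)>0$.

Let $m=2d+1$, and let $M=2^{O(d)}$ be a power of 2 that exceeds all $|t_j|$. Let $\Xi$ be the set of tuples $\xi$ consisting of:

1) a point $(a,b)\in\mathcal T^2$ and an integer $\nu$ with $0\le\nu<w(a,b)$;
2) for each $j\le4$, integers $y_{j1},\dots,y_{jm}\in[0,M)$ whose sum is congruent to $t_j$ modulo $M$;
3) for each $j\le4$, a permutation $\pi_j$ of $\{1,\dots,m\}$.

The integer $e_j=(\sum_iy_{ji}-t_j)/M$ lies in $\{0,\dots,m\}$. Put $u_{ji}=[\pi_j(i)\le e_j]$. Then

$$t_j=\sum_{i=1}^m(y_{ji}-Mu_{ji}).\tag{5}$$

The $i$th *block* consists of the $O(d)$ bits of $y_{ji}$ and $u_{ji}$, $j\le4$. Give each tuple a unique binary encoding of a fixed length. By Lemma 15, a circuit of size $\tilde O(d^2)$ recognizes $\Xi$ and computes the blocks. We write $\sigma(\xi)$ for $\sigma(a,b)$.

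*Lemma 16:* If $Q$ is a function of at most $d$ blocks, then $\sum_{\xi\in\Xi}\sigma(\xi)Q(\xi)=0$.

*Proof:* By linearity, assume that $Q$ is the indicator of prescribed values of the blocks in a set $I$ with $|I|\le d$. Fix $(a,b,\nu)$ and choose the other data uniformly. There are $(M^{m-1}m!)^4$ choices, and the data for different $j$ are independent.

Fix $j$, and suppose that $l$ of the prescribed values $u_{ji}$, $i\in I$, equal 1. Given all $y_{ji}$, these values occur with probability

$$(e_j)_l\,(m-e_j)_{|I|-l}\big/(m)_{|I|},$$

where $(z)_l=z(z-1)\cdots(z-l+1)$. Substitute the formula for $e_j$, expand, and multiply by the indicator of the prescribed $y_{ji}$, $i\in I$. Each resulting term is a power of $t_j$, with exponent at most $d$, times a function of at most $2d$ of the $y_{ji}$. Any $2d=m-1$ of these variables are independent and uniform, whatever $t_j$ is. The probability of the prescribed values for index $j$ is thus a polynomial of degree at most $d$ in $t_j$.

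The product of the four probabilities is a polynomial $P(a,b)$ of degree at most $4d$ in each variable. The sum in the lemma is a constant times $\sum_{a,b}w\sigma P=\sum_{a,b}\Psi P=0$. ■

*Lemma 17:* For some $k=\tilde O(d^2)$, there is an affine function $\Lambda$ with integer coefficients whose zero set $X\subseteq\{0,1\}^k$ is partitioned into nonempty sets $X_\xi$, $\xi\in\Xi$, of equal size, with the following properties.

1) The bits of the blocks of $\xi$ appear at fixed distinct coordinates of every $x\in X_\xi$.
2) For every set $S$ of at most $d$ coordinates, there is a set $I$ of at most $d$ blocks such that the distribution of $x_S$, for uniform $x\in X_\xi$, depends only on the blocks of $\xi$ in $I$.

*Proof:* We express the circuit for $\Xi$ first by equations on arrays, then by polynomial identities, and finally by one linear equation.

*Arrays.* After adding copy gates, assume that fan-in and fan-out are at most 2 and that the block bits are distinct gates. Inputs count as gates. Choose a power of 2, $s=\tilde O(d)$, such that $s^2$ is at least the number of gates and $s$ is at least $m$, the block length, and $d(1+\log s)$. Let $\mathbb F$ be the field with $16s$ elements. Let $H\subset\mathbb F$ be an additive subgroup of order $s$, with a basis $\mathcal V$ over $\mathbb F_2$. Put $E=\mathbb F\setminus H$, and note that $E+H=E$.

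Place the gates at distinct points of $H^2$, with block $i$ on the line $H\times\{h_i\}$, for distinct $h_1,\dots,h_m\in H$. Fill the unused points with constant gates. Let $T_0(z)$ be the value of the gate at $z$. The wiring is a bipartite graph of maximum degree 2, so it is a union of two matchings. Hence there are permutations $\rho_1,\rho_2$ of $H^2$ such that the inputs of the gate at $z$ lie among $\rho_1z$ and $\rho_2z$.

Call $(v,0)$ and $(0,v)$, for $v\in\mathcal V$, *basic shifts*. By Beneš's theorem [27], every permutation of $H^2$ is a product of $O(\log s)$ permutations, each of which sends every $z$ to $z$ or to $z+e$, for one basic shift $e$. Thus $T_0\circ\rho_1$ and $T_0\circ\rho_2$ are reached from $T_0$ through $O(\log s)$ arrays linked by equations

$$T'(z)=c(z)T(z)+(1-c(z))T(z+e),$$

where each $c$ is a known 0–1 array. We add three more equations.

- The equation $T_0^2=T_0$ makes the arrays Boolean.
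- An equation that is multilinear in $T_0$, $T_0\circ\rho_1$, and $T_0\circ\rho_2$, with known arrays as coefficients, states that all gates are evaluated correctly and that the circuit accepts.
- The equation $B=c_0T_0$ defines an array $B$, where $c_0$ is the indicator of the block positions.

This gives $O(\log s)$ equations on $H^2$. Their solutions in $\mathbb F$-valued arrays correspond bijectively to $\Xi$. Each term has at most four factors.

*Polynomials.* Let $\mathcal P_l$ be the set of polynomials in $\mathbb F[Y_1,Y_2]$ of degree less than $l$ in each variable. Replace every known array by its interpolant in $\mathcal P_s$, and every unknown array $T$ by an unknown polynomial $\widetilde T\in\mathcal P_{2s}$. Each equation then says that a certain polynomial $V\in\mathcal P_{8s}$ vanishes on $H^2$. Put $Z(Y)=\prod_{h\in H}(Y-h)$. By division with remainder, a polynomial $V$ vanishes on $H^2$ exactly when

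$$V=Z(Y_1)Q_1+Z(Y_2)Q_2\tag{6}$$

for some $Q_1,Q_2$ whose degrees in each variable are at most those of $V$.

A *witness* is a choice of all $\widetilde T\in\mathcal P_{2s}$ and, for each equation, of $Q_1,Q_2\in\mathcal P_{8s}$ satisfying (6). Restriction to $H^2$ assigns an element $\xi\in\Xi$ to each witness, and every $\xi$ occurs.

*The linear equation.* Take as Boolean variables the bits of the values of all witness polynomials on $E^2$, in a basis of $\mathbb F$ that contains 1. Add a variable for each gate of the following circuits, which are built from AND and NOT gates.

- For each polynomial and each axis-parallel line of $E^2$, a circuit checks the degree bound on that line. A table passes all these checks exactly when it comes from a polynomial in the required $\mathcal P_l$, and that polynomial is unique. For $\widetilde B$ and the line $Y_1=\alpha$, the circuit also computes $\widetilde B(\alpha,h_i)$ for all $i$.
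- For each equation and each point of $E^2$, a circuit checks (6) at that point. This suffices, since both sides lie in $\mathcal P_{9s}$ and $|E|=15s$.
- For each $i$, a circuit interpolates the values $\widetilde B(\alpha,h_i)$, $\alpha\in E$, and evaluates the result on $H$. Its outputs include block $i$.

Circuits of the first and third kinds have size $\tilde O(s)$, and those of the second kind have size polylogarithmic in $s$. The total size is $\tilde O(s^2)$.

Express a gate $z=x\wedge y$ by $x+y-2z-z'=0$, with a new Boolean variable $z'$. Express $z=\overline x$ by $x+z-1=0$, and require each check to output 1. List these equations as $\lambda_0=0,\lambda_1=0,\dots$, and put $\Lambda=\sum_i4^i\lambda_i$. Since $|\lambda_i|\le3$ on the cube, $\Lambda$ vanishes exactly when all $\lambda_i$ do. The tables determine all the other variables, so $X$ is in bijection with the set of witnesses. Let $X_\xi$ correspond to the witnesses of $\xi$. Property 1) holds by construction.

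*Property 2).* On $X$, each coordinate is determined by data of one of two kinds:

- the restrictions of the witness polynomials, and of the basic shifts of the $\widetilde T$, to one line $Y_1=\alpha$ or $Y_2=\alpha$ with $\alpha\in E$;
- the univariate polynomial $\widetilde B(Y_1,h_i)$ for one $i$.

Given $S$, let $A_0$ and $I$ collect the corresponding elements $\alpha$ and indices $i$. Both sets have size at most $d$. Put $A=A_0+(\mathcal V\cup\{0\})\subseteq E$, so that $|A|\le s$, and define

$$\Pi=\prod_{\alpha\in A}(Y_1-\alpha)(Y_2-\alpha),\qquad\Pi_0=\prod_{\alpha\in A_0}(Y_1-\alpha)(Y_2-\alpha).$$

Neither polynomial has a zero on $H^2$.

Let $\xi$ and $\xi'$ agree on the blocks in $I$. We map witnesses of $\xi$ to witnesses of $\xi'$. To each $\widetilde T$, add $\Pi G_T$, where $G_T\in\mathcal P_s$ interpolates $(T_{\xi'}-T_\xi)/\Pi$ on $H^2$. The result lies in $\mathcal P_{2s}$ and extends $T_{\xi'}$. On the lines given by $A_0$, neither $\widetilde T$ nor any of its basic shifts changes. For $i\in I$, the polynomial $G_B(Y_1,h_i)$ has degree less than $s$ and vanishes on $H$. It is therefore zero, and $\widetilde B(Y_1,h_i)$ does not change either.

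Suppose that these additions change the left side of (6) from $V$ to $V'$. Then $V'-V$ vanishes identically on the lines given by $A_0$, so $V'-V=\Pi_0V''$ for a polynomial $V''$. Since $V''$ vanishes on $H^2$, a fixed division procedure gives $V''=Z(Y_1)Q_1''+Z(Y_2)Q_2''$. Add $\Pi_0Q_j''$ to $Q_j$ for $j=1,2$. This restores (6), respects the degree bounds, and leaves $Q_j$ unchanged on those lines.

The resulting map from $X_\xi$ to $X_{\xi'}$ preserves $x_S$. It is injective, because the new polynomials $\widetilde T$ determine the old ones, and hence all the added terms. Taking $S=\emptyset$ gives injections between any two parts, so all parts have equal size. For general $S$, the map is therefore a bijection, which proves 2). ■

*Proof of Theorem 11:* By (5) and Lemma 17, there are integer linear forms $\tau_1,\dots,\tau_4$, on disjoint sets of coordinates, such that $\tau_j=t_j$ on each $X_\xi$. Choose an integer $C>\max_{j,x}|\tau_j(x)|$, where $x$ ranges over the cube, and define

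$$g_j=[\tau_j+C\Lambda>0]\quad(j=1,2),\qquad g_j=[\tau_j-C\Lambda>0]\quad(j=3,4).$$

Outside $X$, exactly two of these functions equal 1, so $h=0$. On $X_\xi$, we have $h=\sigma(\xi)/2$. For $|S|\le d$, it follows that

$$\sum_xh(x)\chi_S(x)=\frac{|X|}{2|\Xi|}\sum_{\xi\in\Xi}\sigma(\xi)\,\mathbb E[\chi_S(x)\mid x\in X_\xi].$$

By Lemma 17, the conditional expectation is a function of at most $d$ blocks. By Lemma 16, the sum is zero. Thus $h$ is $d$-resilient. Since $w(1,1)>0$ and $\sigma(1,1)=4$, it takes the value 2.

Finally, a variable that occurs in $\Lambda$ has coefficients of the same sign in $g_1$ and $g_2$, because $C$ exceeds the magnitude of every coefficient of the $\tau_j$. Any other variable occurs in at most one of the two. Hence $\{g_1,g_2\}$ is admissible, and the same argument applies to $\{g_3,g_4\}$. ■
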